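# On the Hardness of Retaining a Constant Advantage over Random for Maximum Acyclic Subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a directed graph on $n$ vertices has an acyclic subgraph with a $1/2+\delta$ fraction of its edges, the algorithm of Charikar, Makarychev and Makarychev finds one with a $1/2+\Omega(\delta/\log n)$ fraction. We show that almost all of this logarithmic loss is unavoidable even for constant $\delta$. Assume that NP has no quasi-polynomial time algorithms. Then for every $\varepsilon>0$ there is a constant $\delta>0$ for which no polynomial time algorithm can guarantee a $1/2+1/\log^{1-\varepsilon}n$ fraction.

The main step is a short hardness proof for Unique Games with completeness about $1/3$, in which the exponent of the running time is polynomial in the inverse of the soundness.

## 1 Introduction

This paper is about how much of the optimal advantage over a random ordering can be recovered efficiently in MAX ACYCLIC SUBGRAPH.

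**Definition 1.1.** *For an ordering $\pi$ of the vertices of a directed graph $G$, let $\mathrm{gain}(G,\pi)$ be the weight of the forward edges minus the weight of the backward edges, divided by the total weight. Let $\mathrm{gain}(G)=\max_\pi \mathrm{gain}(G,\pi)$.*

The largest acyclic subgraph of a loopless graph has a $(1+\mathrm{gain}(G))/2$ fraction of the edges, and a random ordering has expected gain zero. Charikar, Makarychev and Makarychev [6] asked, for each $\delta\in(0,1)$, what gain can be guaranteed on graphs with $\mathrm{gain}(G)=\delta$. Their algorithm achieves $\Omega(\delta/\log n)$. It uses one of the $\log n$ distance scales of the optimal ordering, and they proposed combining many scales in order to do better.

Guruswami, Manokaran and Raghavendra [10] showed that no guarantee independent of $n$ is possible under the Unique Games Conjecture: for every fixed $\eta>0$, it is hard to tell gain $1-\eta$ from gain $\eta$. Weaker gaps were proved NP-hard by Austrin, Manokaran and Wenner [3] and by Bhangale and Khot [5]. The recent proof of the conjecture [15] makes the gap of [10] NP-hard as well.

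These theorems concern constant gaps. They show that the best guarantee for fixed $\delta$ tends to zero, but not how fast. They leave room for an algorithm with gain $f(\delta)/\sqrt{\log n}$, or even $f(\delta)/\log\log n$, for some positive function $f$. We rule out such algorithms, unless NP has quasi-polynomial time algorithms.

**Our Results.** Quasi-polynomial time means time $\exp((\log n)^{O(1)})$, and QP is the corresponding deterministic class. Logarithms are to base 2.

**Theorem 1.2.** *There is an absolute constant $C$ such that the following holds for every fixed integer $r\ge1$. A deterministic quasi-polynomial time reduction maps each 3SAT formula $\Phi$ to an unweighted directed graph $G$ on $n$ vertices, with no loops and no parallel or antiparallel edges, such that:*

- *if $\Phi$ is satisfiable, then $\mathrm{gain}(G)\ge 0.3\cdot 3^{-r}$;*
- *if $\Phi$ is unsatisfiable, then $\mathrm{gain}(G)\le(\log n)^{-r/(r+C)}$.*

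For $r=1$, it is thus hard to tell whether 55% of the edges can go forward or at most a $1/2+(\log n)^{-\Omega(1)}$ fraction can. Taking $r=\lceil C/\varepsilon\rceil$ shows that the exponent of the logarithm in [6] is optimal.

**Corollary 1.3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{QP}$. For every $\varepsilon\in(0,1)$ there is a constant $\delta=2^{-O(1/\varepsilon)}$ such that no quasi-polynomial time algorithm finds an ordering of gain $1/\log^{1-\varepsilon}n$ in every graph with $\mathrm{gain}(G)\ge\delta$. The same holds for randomized algorithms if NP has no randomized quasi-polynomial time algorithms.*

The constant $\delta$ decreases with $\varepsilon$, and our graphs are not nearly acyclic. So we do not determine the lower order term in the usual approximation ratio $1/2+o(1)$.

The proof needs Unique Games with constant completeness and polylogarithmically small soundness. In a unique game, variables take values in an alphabet, each weighted constraint prescribes a bijection between the values of two variables, and the value of the game is the largest satisfiable fraction of the weight.

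**Theorem 1.4.** *There is a constant $c>0$ such that, for every sufficiently large power of three $q$, a 3SAT formula $\Phi$ can be transformed in time $|\Phi|^{q^{O(1)}}$ into a unique game with alphabet size $q$. Its value is at least $1/3-1/q$ if $\Phi$ is satisfiable, and at most $q^{-c}$ otherwise. Here $q$ may depend on $\Phi$.*

With $q\approx\log|\Phi|$, the reduction is quasi-polynomial and the soundness is inverse polylogarithmic in the size of the game.

For constant soundness, hardness with completeness about $1/2$ follows from the 2-to-2 Games Theorem [12, 7, 4, 13], and with completeness about $1$ from [15]. Those proofs rest on the Grassmann expansion theorem [13] (see also [9]). We are not aware of a version of them with the polynomial dependence in Theorem 1.4, and this dependence is what keeps $\delta$ constant in Corollary 1.3.

Our unique game is a ternary version of the known one. Its rank-one step is that of Barak, Kothari and Steurer [4]. The identification of tables and the decoding in Lemma 3.5 follow Khot and Safra [14] and Khot, Minzer and Safra [12], in a form close to that of [15]. The use of a multi-scale graph as a gadget, and the coarsening of orderings, come from [6, 10].

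There are two new ingredients. In Section 3, a comparison of two three-point counts replaces the Grassmann expansion theorem. In Sections 2 and 4, we join many copies of the game by an error-correcting code. This replaces the long code and yields $\log^{1-\varepsilon}n$ distance scales. Three standard facts are proved in the Appendix.

## 2 The Reduction

We begin with linear equations over $\mathbb F_3$. The Appendix verifies the dependence on $\gamma$ in the following lemma.

**Lemma 2.1** (Håstad [11])**.** *Let $1/\gamma\ge2$ be an integer. In time $|\Phi|^{(1/\gamma)^{O(1)}}$, a 3SAT formula $\Phi$ can be transformed into a list of equations $x+y+z=b$ over $\mathbb F_3$, each in three distinct variables. If $\Phi$ is satisfiable, some assignment satisfies at least a $1-\gamma$ fraction of the equations. Otherwise no assignment satisfies more than half of them.*

Let $C_0$ be the absolute constant of Lemma 3.2 below. All parameters are determined by $r$ and an integer $w$, which we always assume to be sufficiently large in terms of $r$:
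$$\tau=3^{-w/3},\quad \theta=\tau^{1/(C_0+2)},\quad k=3^{8w},\quad \gamma=3^{-9w},\quad \xi=\exp(-3^w),$$
$$m=\lceil\theta^{-r/3}\rceil,\qquad B=m3^w .$$
Put $W=\mathbb F_3^w$, $V=\mathbb F_3^m$ and $\omega=e^{2\pi i/3}$. Fix the list of equations given by Lemma 2.1.

### 2.1 The Basic Walk

For an equation $e$ of the form $x+y+z=b$, let $S_e\subset\mathbb F_3^3$ be its plane of solutions. An affine map $S_e\to W$ can be written as $c+a_1x+a_2y$. It is a function of a single variable when $a_1=0$, $a_2=0$ or $a_1=a_2$; in the last case it equals $c+a_1b-a_1z$. Hence it is, in a unique way, a constant plus a *term* of one of three kinds:

- the term $0$;
- a term $a\cdot x$, where $x$ is a variable of $e$ and $a\in W\setminus\{0\}$;
- a term $(e,a_1,a_2)$, standing for $a_1x+a_2y$, where $0,a_1,a_2$ are distinct.

Terms of the first two kinds do not record the equation they came from. Let $\mathcal T$ be the set of all terms.

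For a tuple of equations $U=(e_1,\dots,e_k)$, let $S_U=S_{e_1}\times\dots\times S_{e_k}$. An affine map $M:S_U\to W$ is uniquely a constant $c$ plus one term for each position. If $t\in\mathcal T^k$ is the tuple of these terms, we write
$$[U,M]=(c,t)\in\Omega:=W\times\mathcal T^k .$$

Choose uniformly a tuple $U$, an affine map $M:S_U\to W$, a vector $u\in W$ and an affine function $\ell:S_U\to\mathbb F_3$. A step of the *basic walk* goes
$$\text{from}\quad[U,M]=(c,t)\quad\text{to}\quad[U,M+\ell u]=(c+d,t').\tag{1}$$
We give $\Omega$ the distribution of $[U,M]$ and denote the Markov operator of the walk by $T$. The pair in (1) has a symmetric distribution, so the walk is reversible. The constant $c$ is uniform and independent of $(t,t',d)$.

An assignment $\sigma$ to the variables gives each term a value in $W$. Let $\sigma(t)$ be the sum of the values of the terms in $t$. If $\sigma$ satisfies all equations of $U$, it defines a point of $S_U$ and $M(\sigma)=c+\sigma(t)$. In that case
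$$d+\sigma(t')-\sigma(t)=\ell(\sigma)\,u.\tag{2}$$

### 2.2 The Graph

**Lemma 2.2.** *In time $\exp(O(mw))$ one can find linear maps $\varphi_1,\dots,\varphi_B:W\to V$ such that every nonzero linear functional $\lambda$ on $V$ satisfies $\lambda\circ\varphi_b=0$ for at most a $4\cdot3^{-w}$ fraction of the indices $b$.*

*Proof.* Choose the maps one at a time, each time minimizing $\sum_{\lambda\ne0}2^{z(\lambda)}$, where $z(\lambda)$ counts the maps chosen so far with $\lambda\circ\varphi_b=0$. A random map multiplies this sum by $1+3^{-w}$ in expectation. The final sum is therefore at most $3^me^m<2^{4m}$, so $z(\lambda)\le4m=4\cdot3^{-w}B$. ☐

The vertex set of our graph is
$$X=V\times(\mathcal T^k)^B .$$
We write its points as $(y,\mathbf t)$ with $\mathbf t=(t_1,\dots,t_B)$. In a random point, $y$ is uniform and the $t_b$ are independent copies of $t$ in (1). A *fiber* is the set of points with a given $\mathbf t$.

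A step of the walk $T_b$ draws $(t',d)$ as in (1), conditioned on $t=t_b$. It then replaces $t_b$ by $t'$ and $y$ by $y+\varphi_b(d)$. Let $N=\frac1B\sum_bT_b$. This walk is reversible and commutes with translations of $y$.

Define a random vector $g\in V$ by choosing $j\in\{1,\dots,m\}$ uniformly and setting
$$g=(0,\dots,0,1,*,\dots,*),$$
where the $1$ is in position $j$ and the later entries are independent and uniform.

To sample an edge of the weighted graph $H$, start at a random point of $X$, take $r$ steps of $N$, and add $g$ to the $V$-component. The edge joins the first point to the last. It has the form
$$(y,\mathbf t)\longrightarrow(y+\mathbf d+g,\ \mathbf t').\tag{3}$$
Here $y$, $g$ and the triple $(\mathbf t,\mathbf t',\mathbf d)$ are independent. By reversibility,
$$(\mathbf t,\mathbf t',\mathbf d)\ \text{ and }\ (\mathbf t',\mathbf t,-\mathbf d)\ \text{ have the same distribution.}\tag{4}$$
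Loops of $H$ count toward its total weight, but are neither forward nor backward. We remove loops and weights at the end of Section 4.

### 2.3 Informal Description of the Proof

Consider first the graph on $V$ with edges $y\to y+g$. The lexicographic order has gain $1/3$. This gain is spread over $m$ scales, and any single split of the vertices collects only $O(1/m)$. The graph is a finite field relative of the example in Section 4 of [6]. To collect many scales, an ordering must repeatedly subdivide its parts while keeping both ends of many edges in the same part.

The $r$ steps of $N$ make this difficult. A good assignment $\sigma$ provides a corrected value of $y$ that survives each step with probability about $1/3$, so a constant gain remains. If no good assignment exists, we show that sets which are small in every fiber keep, on average, only about a $1/m$ fraction of their edges. An ordering can then use only $O(\log m)$ scales.

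Each of the $r$ steps has to contribute just a factor $m^{-1/r}$ to this decay. Because Theorem 1.4 has polynomial parameters, a vertex can be described with $m^{1+O(1/r)}$ bits. Thus $m$ is almost $\log n$.

### 2.4 Satisfiable Formulas

**Lemma 2.3.** *If $\Phi$ is satisfiable, then $\mathrm{gain}(H)\ge\frac13\left(3^{-r}-r3^{-w}-1/m\right)$.*

*Proof.* Let $\sigma$ satisfy at least a $1-\gamma$ fraction of the equations. Give the vertex $(y,\mathbf t)$ the value $y+\sum_b\varphi_b(\sigma(t_b))\in\{0,1,2\}^m$. Order the vertices lexicographically by value, breaking ties at random.

Let $\Delta$ be the change of value during the $r$ steps of $N$. For each $U$, fix a point $p_U\in S_U$, equal to the point defined by $\sigma$ whenever $\sigma$ satisfies $U$. In each step, $\ell(p_U)=0$ with probability $1/3$, independently of the past. The tuple $U$ used in each step is uniformly distributed, so $\sigma$ violates it with probability at most $k\gamma=3^{-w}$. By (2),
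$$\Pr[\Delta=0]\ge3^{-r}-r3^{-w}.$$

For $z\in V$, let $\mathrm{lead}(z)\in\{1,-1\}$ be the first nonzero coordinate of $z$, and let $\mathrm{lead}(0)=0$. The value of the tail of an edge is uniform and independent of $(\Delta,g)$. Adding $1$ to a uniform element of $\{0,1,2\}$ modulo 3 increases it with probability $2/3$. Hence the expected gain is $\frac13\mathbb E\,\mathrm{lead}(\Delta+g)$.

If $\Delta=0$, then $\mathrm{lead}(\Delta+g)=1$. Otherwise let $i$ be the first nonzero position of $\Delta$. By (4), $\Delta$ and $-\Delta$ are equally likely. The average of $\mathrm{lead}(\Delta+g)$ and $\mathrm{lead}(-\Delta+g)$ is $1$ if $j<i$, and $0$ if $j>i$. The case $j=i$ has probability $1/m$. So $\mathbb E\,\mathrm{lead}(\Delta+g)\ge\Pr[\Delta=0]-1/m$. ☐

## 3 Expansion of the Basic Walk

In this section $\Phi$ is unsatisfiable. We prove that one step of $T$ flattens functions whose averages over $c$ are small. Write $a_+=\max(a,0)$.

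**Theorem 3.1.** *Let $(f_i)$ be a finite family of functions $\Omega\to[0,1]$. Suppose that $\sum_if_i\le R$ everywhere, where $R\ge1$, and that $\mathbb E_cf_i(c,t)\le\tau^2$ for all $i$ and $t$. Then*
$$\sum_i\mathbb E\,(Tf_i-\theta)_+\le\frac\theta2\sum_i\mathbb Ef_i+R^2\xi .$$

For $f:\Omega\to[0,1]$, we abbreviate $f([U,M])$ to $f(M)$ and put
$$P_uf(M)=\mathbb E_\ell\, f(M+\ell u).$$
Note that $P_{-u}=P_u$. For $s\in\{0,1\}$ define
$$\Lambda_s(f)=\mathbb E_{U,M,u,v}\big[P_uf(M)\;P_vf(M+su)\;P_{u+v}f(M)\big],$$
where $u,v\in W$ are uniform and $M+su$ is the translate of $M$ by a constant.

Among the translates of $M$, the function $P_uf$ is constant along lines in direction $u$. So $\Lambda_0$ counts three coplanar lines through one point, and $\Lambda_1$ counts three lines that form a triangle. We show that poor expansion makes $\Lambda_0$ large, that $\Lambda_1$ is always small, and that a difference between them yields solutions to the equations.

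The first lemma is the counting form of the cap set theorem. It is derived in the Appendix.

**Lemma 3.2** (Ellenberg and Gijswijt [8])**.** *There is an absolute constant $C_0>0$ with the following property. If $0<\eta\le1/2$ and $p:W\to[0,1]$ has mean at least $\eta$, then $\mathbb E_{u,v}\,p(u)p(v)p(-u-v)\ge\eta^{C_0}$.*

**Lemma 3.3.** *If $f:\Omega\to[0,1]$ satisfies $\mathbb E_cf(c,t)\le\tau^2$ for all $t$, then $\Lambda_1(f)\le\tau\,\mathbb Ef$.*

*Proof.* For fixed $U,M$ and for $y,y'\in W$, let $a(y,y')=P_{y'-y}f(M+y)$. Its mean is
$$\bar a=\mathbb E_{u,\ell}\,\mathbb E_y\,f(M+\ell u+y)\le\tau^2 .$$
In the definition of $\Lambda_1$, replace $M$ by $M+y$ for a uniform $y$, and put $y'=y+u$ and $y''=y+u+v$. This gives
$$\Lambda_1(f)=\mathbb E_{U,M}\ \mathbb E_{y,y',y''}\ a(y,y')\,a(y',y'')\,a(y,y'').$$
By two applications of the Cauchy–Schwarz inequality, the inner expectation is at most $(\mathbb Ea^2)^{3/2}\le\bar a^{3/2}\le\tau\bar a$. Finally, $\mathbb E_{U,M}\,\bar a=\mathbb Ef$. ☐

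For each linearly independent pair $u,v$, fix a complement $W_{u,v}$ to their span in $W$. A uniform $M$ decomposes as
$$M=A+\ell_1u+\ell_2v,$$
where $A:S_U\to W_{u,v}$ and $\ell_1,\ell_2:S_U\to\mathbb F_3$ are independent uniform affine maps. We call $(U,u,v,A)$ the *context*. Given the context and the family $(f_i)$ of Theorem 3.1, define $F_i(\ell_1,\ell_2)=f_i(A+\ell_1u+\ell_2v)$ and the list
$$\mathcal L=\Big\{(i,p):\ p\in S_U,\ \big|\mathbb E_{\ell_1,\ell_2}F_i(\ell_1,\ell_2)\,\omega^{-\ell_2(p)}\big|\ge\tau\Big\}.$$

**Lemma 3.4.** $\displaystyle\sum_i\big(\Lambda_0(f_i)-\Lambda_1(f_i)\big)\le3\tau\sum_i\mathbb Ef_i+\mathbb E|\mathcal L|$, *where the last expectation is over a random context.*

*Proof.* The vectors $u,v$ are dependent with probability at most $4\cdot3^{-w}\le\tau$. Such pairs contribute at most $\tau\,\mathbb Ef_i$ to $\Lambda_0(f_i)$ and a nonnegative amount to $\Lambda_1(f_i)$.

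Now fix a context and an index $i$. We can write
$$P_uf_i(M)=h_1(\ell_2),\qquad P_vf_i(M)=h_2(\ell_1),\qquad P_{u+v}f_i(M)=h_3(\ell_1-\ell_2).$$
Each of $h_1,h_2,h_3$ takes values in $[0,1]$ and has mean $\mathbb EF_i$. Expand each as $h(\ell)=\sum_z\hat h(z)\omega^{z(\ell)}$, where $z$ ranges over the linear functionals on the space of affine functions $S_U\to\mathbb F_3$. In this context, the expectation defining $\Lambda_s(f_i)$ equals
$$\mathbb E\,h_1(\ell_2)\,h_2(\ell_1+s)\,h_3(\ell_1-\ell_2)=\sum_z\hat h_1(z)\,\hat h_2(-z)\,\hat h_3(z)\,\omega^{-s\,z(1)}.\tag{5}$$

When we subtract the case $s=1$ from the case $s=0$, the terms with $z(1)=0$ cancel. A functional with $z(1)=1$ is evaluation at a point $p\in S_U$, and one with $z(1)=-1$ is the negative of such an evaluation. Also $|\hat h_1(-z)|=|\hat h_1(z)|$.

So if $i$ does not occur in $\mathcal L$, then $|\hat h_1(z)|<\tau$ in all remaining terms. The difference is then at most $2\tau\|h_2\|_2\|h_3\|_2\le2\tau\,\mathbb EF_i$. If $i$ occurs in $\mathcal L$, the difference is at most $1$. Summing over $i$ and averaging over contexts proves the lemma. ☐

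The last lemma uses the *equation–variable game*. Alice receives a random equation and answers with a solution to it. Bob receives a random variable of that equation and answers with a value. They win if the answers agree. Since no assignment satisfies more than half of the equations, the value of the game is at most $5/6$.

We use Raz's parallel repetition theorem [16] in the following form. There is an absolute constant $c_0>0$ such that, for a game of value at most $5/6$ with at most nine answers per player, the $j$-fold repetition has value at most $(1-c_0)^j$.

**Lemma 3.5.** $\mathbb E|\mathcal L|\le\tau R^2\xi$.

*Proof.* Since $\sum_i\mathbb EF_i^2\le R$, Parseval's identity gives $|\mathcal L|\le R/\tau^2$. It remains to bound the probability that $\mathcal L$ is nonempty.

Sample a context. Call a position $j\in\{1,\dots,k\}$ *blank* if $A$ does not depend on the factor $S_{e_j}$. Positions are blank with probability $9^{2-w}$, independently of each other and of $U$. Put each blank position into a set $J$ independently with probability
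$$\beta=\frac{\tau}{8\sqrt k}.$$
For $j\in J$, choose a uniform variable $x_j$ of $e_j$. Let $\rho$ be the projection from $S_U$ onto $S'=\prod_{j\notin J}S_{e_j}\times\mathbb F_3^J$ that keeps only the value of $x_j$ at each position $j\in J$. For affine functions $\ell_1',\ell_2'$ on $S'$, let $F_i'(\ell_1',\ell_2')=F_i(\ell_1'\circ\rho,\ell_2'\circ\rho)$, and define
$$\mathcal L'=\Big\{(i,p'):\ p'\in S',\ \big|\mathbb E\,F_i'(\ell_1',\ell_2')\,\omega^{-\ell_2'(p')}\big|\ge\tau/4\Big\}.$$
As before, $|\mathcal L'|\le16R/\tau^2$.

*The lists often agree.* Fix the context and a pair $(i,p)\in\mathcal L$. Choose $J$, the variables $x_j$, and $\ell_1',\ell_2'$ at random. Let $\psi$ be the density of $(\ell_1'\circ\rho,\ell_2'\circ\rho)$ with respect to the uniform distribution.

The constant terms of this pair are uniform and independent of the linear parts, and the linear parts at different positions are independent. At a position that is not blank, the linear part is uniform on its 81 possible values. At a blank position it has density $1-\beta+\beta\nu$, where $\nu$ is a density bounded by $9$. Therefore
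$$\mathbb E(\psi-1)^2\le(1+8\beta^2)^k-1\le e^{\tau^2/8}-1\le\tau^2/4,$$
and $\mathbb E|\psi-1|\le\tau/2$.

Consider the coefficient $\mathbb E\,F_i'\,\omega^{-\ell_2'(\rho(p))}$. Its average over $J$ and the $x_j$ equals $\mathbb E\,\psi F_i\,\omega^{-\ell_2(p)}$, which has absolute value at least $\tau/2$. The coefficient never exceeds $1$ in absolute value. So $(i,\rho(p))\in\mathcal L'$ with probability at least $\tau/4$.

*Strategies.* Alice selects $(i,p)\in\mathcal L$ by a fixed rule depending only on the context, and answers $(p_j)_{j\in J}$. Bob selects a uniform element $(i',p')\in\mathcal L'$ and answers $(p'_j)_{j\in J}$. A player with an empty list answers arbitrarily. The answers agree at all positions of $J$ with probability at least
$$\Pr[\mathcal L\ne\emptyset]\cdot\frac\tau4\cdot\frac{\tau^2}{16R}.\tag{6}$$

Now condition on $u$, $v$, $J$, the equations outside $J$, and the map $A$, viewed as a map on $\prod_{j\notin J}S_{e_j}$. The pairs $(e_j,x_j)$ for $j\in J$ remain independent questions of the equation–variable game. Alice's answer depends only on $(e_j)_{j\in J}$.

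Bob's list depends only on $(x_j)_{j\in J}$. Indeed, in the point
$$[U,\ A+(\ell_1'\circ\rho)u+(\ell_2'\circ\rho)v]\in\Omega,$$
the term at a position $j\in J$ is $0$ or $a\cdot x_j$, and neither this term nor the constant depends on $e_j$.

By parallel repetition, (6) is at most
$$\mathbb E(1-c_0)^{|J|}=(1-c_0\beta9^{2-w})^k\le\exp(-c_03^{5w/3}).$$
Hence $\mathbb E|\mathcal L|\le64R^2\tau^{-5}\exp(-c_03^{5w/3})\le\tau R^2\xi$ for large $w$. ☐

*Proof of Theorem 3.1.* The function $Tf$ is the conditional expectation of $\mathbb E_uP_uf(M)$ given $[U,M]$. Apply Jensen's inequality, and then Lemma 3.2 to the function $u\mapsto P_uf(M)$:
$$\mathbb E(Tf-\theta)_+\le\Pr_{U,M}\big[\mathbb E_uP_uf(M)>\theta\big]\le\theta^{-C_0}\Lambda_0(f).$$
Lemmas 3.3, 3.4 and 3.5 give $\sum_i\Lambda_0(f_i)\le4\tau\sum_i\mathbb Ef_i+\tau R^2\xi$. The theorem follows because $\theta^{-C_0}\tau=\theta^2$ and $\theta\le1/8$. ☐

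*Proof of Theorem 1.4.* Let $q=3^w$. The game has a variable $\chi(t)\in W$ for each $t\in\mathcal T^k$. Each step (1) gives the constraint $\chi(t)=\chi(t')+d$, weighted by its probability. The game can be listed in time $|\Phi|^{q^{O(1)}}$.

If $\Phi$ is satisfiable, then by (2) the labeling $\chi(t)=\sigma(t)$ has value at least $1/3-k\gamma=1/3-1/q$.

If $\Phi$ is unsatisfiable, take any labeling $\chi$. For $y\in W$, let $f_y$ be the indicator of $\{(c,t):c+\chi(t)=y\}$. These functions sum to $1$, and $\mathbb E_cf_y(c,t)=3^{-w}\le\tau^2$. By Theorem 3.1, the value of $\chi$ is
$$\sum_y\mathbb E[f_y\,Tf_y]\le\theta+\sum_y\mathbb E(Tf_y-\theta)_+\le\tfrac32\theta+\xi\le q^{-c}$$
for a suitable absolute constant $c>0$. ☐

## 4 Upper Bound on the Gain

Let $\alpha=\theta^r3^{-w}$, and let $L$ be the least power of two with $2^L\ge|X|$.

**Theorem 4.1.** *If $\Phi$ is unsatisfiable, then*
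$$\mathrm{gain}(H)\le2(1+\log L)\,\theta^{r/3}+\frac{\lceil\log(4L/\alpha)\rceil}{m}.$$

We first transfer Theorem 3.1 to the walk $N$, and then iterate it. Both lemmas assume that $\Phi$ is unsatisfiable. For a family $f=(f_i)$ of functions $X\to[0,1]$, write
$$\mathrm{mass}(f)=\sum_i\mathbb Ef_i,\qquad\|f\|=\Big(\sum_i\mathbb Ef_i^2\Big)^{1/2}.$$
Operations on families act on each member separately.

**Lemma 4.2.** *Suppose that $\sum_if_i\le R$, where $R\ge 1$, and that each $f_i$ has average at most $3^{-w}$ on every fiber. Then*
$$\mathrm{mass}\big((Nf-\theta)_+\big)\le\theta\,\mathrm{mass}(f)+R^2\xi .$$

*Proof.* Let $Q_bf_i(y,\mathbf t)=\mathbb E_{c\in W}f_i(y+\varphi_b(c),\mathbf t)$. On each fiber, $Q_b$ keeps exactly the Fourier coefficients at those $\lambda$ with $\lambda\circ\varphi_b=0$. Bound the coefficient at $\lambda=0$ by the hypothesis, and use Lemma 2.2 for the others:
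$$\mathbb E_b\,\mathbb E[f_i\,Q_bf_i]\le3^{-w}\,\mathbb Ef_i+4\cdot3^{-w}\,\mathbb Ef_i^2\le5\tau^3\,\mathbb Ef_i .$$
Let $f_i^b$ equal $f_i$ where $Q_bf_i\le\tau^2$, and $0$ elsewhere. Then $Q_bf_i^b\le\tau^2$ everywhere, and
$$\mathbb E_b\,\mathrm{mass}(f-f^b)\le5\tau\,\mathrm{mass}(f).$$

Fix $b$, a vector $y\in V$, and all components of $\mathbf t$ except $t_b$. The functions $(c,t_b)\mapsto f_i^b(y+\varphi_b(c),\mathbf t)$ on $\Omega$ satisfy the hypotheses of Theorem 3.1, and $T$ acts on them as $T_b$ does. Averaging over $y$ and the other components gives
$$\mathrm{mass}\big((T_bf^b-\theta)_+\big)\le\tfrac\theta2\,\mathrm{mass}(f)+R^2\xi .$$
To finish, use $(Nf-\theta)_+\le\mathbb E_b\big[(T_bf^b-\theta)_++T_b(f-f^b)\big]$ and $5\tau\le\theta/2$. ☐

**Lemma 4.3.** *Let $f$ be the family of indicators of disjoint subsets of $X$, each containing at most an $\alpha$ fraction of every fiber. Then $\|N^rf\|\le\theta^{r/3}$.*

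*Proof.* For $0\le j\le r$, call a family of $[0,1]$-valued functions *$j$-small* if its sum is at most $\theta^{j-r}$ and all fiber averages of its members are at most $\theta^j3^{-w}$. Put $\zeta=\theta^{-r}\sqrt\xi$. We show by induction that every $j$-small family satisfies
$$\|N^jf\|\le(2\sqrt\theta)^j\sqrt{\mathrm{mass}(f)}+(2^j-1)\zeta.\tag{7}$$
For $j=0$, this holds because $f_i^2\le f_i$.

For $j\ge1$, write $Nf=\theta f'+f''$, where
$$f'=\min(Nf,\theta)/\theta,\qquad f''=(Nf-\theta)_+ .$$
The operator $N$ preserves mass, upper bounds on the sum of a family, and upper bounds on fiber averages. Thus $f'$ and $f''$ are $(j-1)$-small, and $\mathrm{mass}(f')\le\mathrm{mass}(f)/\theta$. By Lemma 4.2, $\mathrm{mass}(f'')\le\theta\,\mathrm{mass}(f)+\zeta^2$. The triangle inequality and the induction hypothesis give
$$\|N^jf\|\le(2\sqrt\theta)^{j-1}\Big(2\sqrt{\theta\,\mathrm{mass}(f)}+\zeta\Big)+2(2^{j-1}-1)\zeta .$$
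This implies (7), since $2\sqrt\theta\le1$.

The family in the lemma is $r$-small and has mass at most $1$. For large $w$, we have $(2\sqrt\theta)^r+2^r\zeta\le\theta^{r/3}$. ☐

*Proof of Theorem 4.1.* Fix an ordering, and place the vertices in that order at distinct points of $\{0,\dots,2^L-1\}$. Consider the dyadic intervals of this range, from the whole range at depth $0$ to single points at depth $L$.

An interval is *light* for a fiber if it contains at most an $\alpha$ fraction of that fiber, and *heavy* otherwise. The whole range is heavy. Single points are light, because $3^{-m}\le\alpha$ for large $w$. Call an edge *short* if its endpoints lie in a common dyadic interval that is light for both of their fibers. All other edges are *long*.

*Short edges are rare.* Let $D(x)\in\{1,\dots,L\}$ be the least depth at which the interval containing $x$ is light for the fiber of $x$. For $0\le i\le\log L$, let $I_i^+(x)$ be the interval containing $x$ whose depth is $D(x)$ rounded up to a multiple of $2^i$. Define $I_i^-(x)$ in the same way by rounding down.

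Let $x,x'$ be the endpoints of a short edge, named so that $D(x)\le D(x')$. They lie in the same interval at every depth up to $D(x')$. Let $2^i$ be the largest power of two that divides an integer in $[D(x),D(x')]$. This range contains only one multiple of $2^i$, so $I_i^+(x)=I_i^-(x')$.

Fix $i$, and let $Z_I=\{x:I_i^+(x)=I\}$ and $Y_I=\{x:I_i^-(x)=I\}$. Each of these two families partitions $X$. Each $Z_I$ contains at most an $\alpha$ fraction of every fiber, since $I$ is light for every fiber that meets $Z_I$.

Let $\Gamma$ be the Markov operator that adds $g$. It is a contraction in $L^2$ and commutes with the self-adjoint operator $N$. By the Cauchy–Schwarz inequality and Lemma 4.3, the total weight of edges from $Z_I$ to $Y_I$, over all $I$, is
$$\sum_I\langle N^r1_{Z_I},\Gamma1_{Y_I}\rangle\le\theta^{r/3}.$$
The weight in the opposite direction is $\sum_I\langle1_{Y_I},\Gamma N^r1_{Z_I}\rangle$ and obeys the same bound. Summing over $i$, the short edges have weight at most $2(1+\log L)\theta^{r/3}$.

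*Long edges nearly cancel.* For fibers $\mathbf t,\mathbf t'$, call the maximal dyadic intervals that are light for both of them *blocks*. The blocks partition the range. The parent of a block is heavy for one of the two fibers, and each fiber has at most $L/\alpha$ heavy intervals. So there are at most $4L/\alpha$ blocks.

Let $s_{\mathbf t,\mathbf t'}(y,y')$ be $1$, $0$ or $-1$ according as the block of $(y,\mathbf t)$ precedes, equals or follows the block of $(y',\mathbf t')$. By (3), the long edges contribute $\mathbb E\,s_{\mathbf t,\mathbf t'}(y,y+\mathbf d+g)$ to the gain.

We have $s_{\mathbf t',\mathbf t}(y',y)=-s_{\mathbf t,\mathbf t'}(y,y')$. Using (4) and translating $y$, the contribution therefore also equals $-\mathbb E\,s_{\mathbf t,\mathbf t'}(y,y+\mathbf d-g)$. Hence it equals
$$\tfrac12\,\mathbb E\big[s_{\mathbf t,\mathbf t'}(y,y+\mathbf d+g)-s_{\mathbf t,\mathbf t'}(y,y+\mathbf d-g)\big].\tag{8}$$

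Fix $\mathbf t,\mathbf t',\mathbf d$, and define an operator on $L^2(V)$ by
$$Kh(y)=\tfrac12\,\mathbb E_g\big[h(y+\mathbf d+g)-h(y+\mathbf d-g)\big].$$
Its norm is $\max_\lambda|\mathrm{Im}\,\mathbb E\,\omega^{\lambda\cdot g}|$. Suppose that the last nonzero coordinate of $\lambda$ is in position $j_0$. Given the position $j$ of the leading $1$ in $g$, the expectation of $\omega^{\lambda\cdot g}$ is $0$ if $j<j_0$ and $1$ if $j>j_0$. Only $j=j_0$ contributes an imaginary part, so $\|K\|\le1/m$.

Number the blocks in order by binary strings of length $\lceil\log(4L/\alpha)\rceil$. For a string $z$, let $A_z$ be the set of $y$ for which the number of the block of $(y,\mathbf t)$ begins with $z$. Define $A'_z$ likewise for $\mathbf t'$. Splitting pairs of blocks by their longest common prefix, the conditional value of (8) is
$$\sum_z\big(\langle1_{A_{z0}},K1_{A'_{z1}}\rangle-\langle1_{A_{z1}},K1_{A'_{z0}}\rangle\big).$$
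For prefixes of a given length, the sets on each side are disjoint. By the Cauchy–Schwarz inequality, each length contributes at most $\|K\|\le1/m$. This gives the second term of the bound. ☐

Weights are removed by a standard pseudorandom blow-up, similar to the one in [1]. The proof is in the Appendix.

**Lemma 4.4.** *A loopless directed graph $H'$ with nonnegative rational weights and $n_0$ vertices, $n_0$ sufficiently large, can be transformed in polynomial time into an unweighted graph $G$ on $n_0^{O(1)}$ vertices such that $|\mathrm{gain}(G)-\mathrm{gain}(H')|\le1/n_0$. The graph $G$ has no loops and no parallel or antiparallel edges.*

*Proof of Theorem 1.2.* Let $w$ be the least integer with $3^w\ge\log|\Phi|$. By padding $\Phi$, we may assume that $w$ is large in terms of $r$.

Construct $H$ and delete its loops. No value of $g$ has probability above $1/m$, so the loops have weight at most $1/m$. Deleting them multiplies the gain by a factor between $1$ and $2$. Let $G$ be the graph obtained from the result by Lemma 4.4.

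Write $\theta^{-r/3}=3^{arw}$, where $a=1/(9C_0+18)$. Lemma 2.1 gives $\log|\mathcal T|\le3^{O(w)}$, and $\log|X|\le2m+Bk\log|\mathcal T|$. So the number $n$ of vertices of $G$ satisfies
$$\log n\le3^{(ar+C_1)w}$$
for an absolute constant $C_1>0$. The transition probabilities of $T$ can be computed by enumeration, and the weights of $H$ by matrix multiplication. The total running time is $\exp((\log|\Phi|)^{O(r)})$.

If $\Phi$ is satisfiable, Lemma 2.3 gives $\mathrm{gain}(G)\ge3^{-r-1}-o(1)\ge0.3\cdot3^{-r}$.

If $\Phi$ is unsatisfiable, Theorem 4.1 gives $\mathrm{gain}(G)\le O(rw)\cdot3^{-arw}$. Take $C=2C_1/a$. Then $(ar+C_1)\frac r{r+C}<ar$, so for large $w$ this bound is at most $(\log n)^{-r/(r+C)}$. ☐

## 5 Appendix

The three arguments below are standard. We include them because we need their quantitative forms.

*Proof of Lemma 2.1.* Let $\kappa=\gamma/16$. The PCP theorem [2] and parallel repetition [16] transform $\Phi$ into a Label Cover instance of size $|\Phi|^{O(\log(1/\kappa))}$. It has label sets $\Sigma,\Sigma'$ of size $\kappa^{-O(1)}$ and a projection $\pi:\Sigma\to\Sigma'$ on each edge $(u,v)$. Its value is $1$ if $\Phi$ is satisfiable, and at most $\kappa$ otherwise.

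Introduce an $\mathbb F_3$-valued table $A_v$ indexed by $\mathbb F_3^{\Sigma'}$, and two tables $B_u,B_u'$ indexed by $\mathbb F_3^{\Sigma}$. Fold each table, so that adding a constant $c$ to all coordinates of an index adds $c$ to the entry. Each entry is then a variable plus a constant. The equations are
$$A_v(f)+B_u(g)+B_u'(-f\circ\pi-g+\nu)=0.$$
Here the edge $(u,v)$ and the vectors $f,g$ are uniform. Each coordinate of $\nu$ is independently uniform with probability $\gamma$, and zero otherwise. Listing one equation for each outcome of the underlying uniform random choices takes the stated time. If $\Phi$ is satisfiable, evaluation at the correct labels satisfies at least a $1-\gamma$ fraction.

For arbitrary tables, let $a=\omega^{A_v}$, $b=\omega^{B_u}$ and $b'=\omega^{B'_u}$. The satisfied fraction is $\frac13+\frac23\mathrm{Re}\,Z$, where
$$Z=\mathbb E_{(u,v)}\sum_z\hat a(\pi_*z)\,\hat b(z)\,\hat b'(z)\,(1-\gamma)^{|z|}.$$
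Here $|z|$ is the size of the support of $z$, and $(\pi_*z)_j=\sum_{i\in\pi^{-1}(j)}z_i$. By folding, the coefficients at zero vanish.

Label $u$ by drawing $z$ with probability $|\hat b(z)|^2$ and taking a uniform element of its support. Label $v$ in the same way using $a$. If the vectors drawn are $z$ and $\pi_*z$, the edge is satisfied with probability at least $1/|z|\ge\gamma(1-\gamma)^{2|z|}$. So if $\Phi$ is unsatisfiable, the Cauchy–Schwarz inequality gives
$$|Z|^2\le\mathbb E_{(u,v)}\sum_z|\hat a(\pi_*z)|^2|\hat b(z)|^2(1-\gamma)^{2|z|}\le\kappa/\gamma=1/16 .$$
The satisfied fraction is then at most $1/2$. ☐

*Proof of Lemma 3.2.* We use the averaging argument of Varnavides [17]. By [8], a subset of $\mathbb F_3^j$ with no three distinct elements summing to zero has size $O(2.756^j)$. Hence, for some $j=O(\log(1/\eta))$, every subset of $\mathbb F_3^j$ of density at least $\eta/4$ contains such a triple.

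The set $P=\{u:p(u)\ge\eta/2\}$ has density at least $\eta/2$. Its preimage under a uniform affine map $\mathbb F_3^j\to W$ therefore has density at least $\eta/4$ with probability at least $\eta/4$. There are at most $9^j$ ordered triples of distinct points summing to zero, and each is mapped to a uniform triple $(u,v,-u-v)$. So at least a $9^{-j}\eta/4$ fraction of the triples $(u,v,-u-v)$ lie in $P^3$. The expectation in the lemma is at least $(\eta/2)^3\,9^{-j}\eta/4\ge\eta^{C_0}$ for a suitable constant $C_0$. ☐

*Proof of Lemma 4.4.* Normalize the weights $p(x,x')$ to sum to $1$, and choose a prime $q\in[n_0^8,2n_0^8]$. Replace each vertex $x$ by the cloud $\{x\}\times\mathbb F_q^3$. Choose sets $E_{x,x'}\subseteq\mathbb F_q$ of size $\lfloor q\,p(x,x')\rfloor$, with $E_{x,x'}$ disjoint from $E_{x',x}$. For $x\ne x'$, put an edge from $(x,a)$ to $(x',a')$ when $a\cdot a'\in E_{x,x'}$.

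For a nontrivial additive character $\chi$, the matrix $(\chi(a\cdot a'))_{a,a'}$ has operator norm $q^{3/2}$. Expanding the indicator of $E_{x,x'}$ in characters, the adjacency matrix from cloud $x$ to cloud $x'$ differs from the constant matrix with entries $|E_{x,x'}|/q$ by at most $q^{5/2}$ in operator norm.

Fix an ordering of $G$, and decompose its sign matrix by binary prefixes, as in the proof of Theorem 4.1. Between these two clouds, the number of forward edges minus the number of backward edges is $p(x,x')$ times the sum of the signs over all $q^6$ pairs, up to an error of $O(q^{11/2}\log q)$. In particular, $G$ has $q^6(1\pm O(n_0^2q^{-1/2}\log q))$ edges, since the same estimate applies without signs.

So, up to an error of $O(n_0^2q^{-1/2}\log q)\le1/n_0$, the gain of the ordering equals the expected gain in $H'$ of the ordering induced by one random representative from each cloud. Conversely, every ordering of $H'$ arises in this way when the clouds are kept contiguous. ☐
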